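# From Diagonal to Matrix Learners: The Price of Adaptivity in Every Spectral Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon and its relatives choose their updates from the ball of a unitarily invariant norm, and the online-to-nonconvex conversion turns their regret into a stationarity guarantee. The best regret one can ask for is the Gaussian complexity of the observed gradients. We study the factor by which a learner must exceed this benchmark, for every unitarily invariant norm. We first show that an AdaGrad-type guarantee for diagonal matrices always lifts to all matrices, at the cost of a universal constant. In particular, the factor is dimension-free for matrices if and only if it is dimension-free for vectors. We then show that its square is the norm of the Cesàro averaging operator, up to constants and an additive doubly logarithmic term that cannot be removed. An explicit learner attains this bound. Both results rest on an online decomposition of the gradients that does not depend on the norm. They yield stationarity guarantees for nonsmooth nonconvex objectives in every spectral geometry.

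## 1 Introduction

Muon (Jordan et al., 2024) updates a matrix parameter by moving the singular values of its momentum toward one. This amounts to measuring steps in the operator norm. Other norms of the singular values give other optimizers, including Schatten-norm methods between SGD and Muon (Massena et al., 2026). On nonsmooth nonconvex objectives, such methods can be analyzed as online learners over the corresponding ball, through the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023).

Li and Tsuchiya (2026) carry out this analysis for Muon with finite Newton–Schulz. Their argument lifts a scalar fact to matrices: a map applied to singular values keeps its Lipschitz constant. The matrix learner therefore inherits the regret bound of its diagonal version. That bound, however, sees only the matrix size and the Frobenius norms of the gradients.

A second line of work adapts to the directions of the gradients. For vectors and the $\ell_\infty$ ball, AdaGrad (Duchi et al., 2011) matches, on every sequence, the regret that random signs would force. The matrix learners Pion and Leon (Jiang et al., 2026) adapt to one side of the matrix, and their bounds can exceed that benchmark by a polynomial factor. The general theory of Foster et al. (2017) covers any norm, but it pays the norm's unconditionality (UMD) constant. This constant grows with the dimension even for the $\ell_\infty$ ball.

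So the lifting is available for a worst-case bound in one geometry, while the adaptive bounds lose something in passing to matrices. We ask:

> *In an arbitrary spectral geometry, is adapting to matrix gradients harder than adapting to diagonal ones, and what does it cost?*

### 1.1 Contributions of this paper

Call the best ratio between the regret and the Gaussian complexity of the gradients the *price of adaptivity*.

**Theorem 1.1 (Informal version of Theorem 2.2).** *Fix a unitarily invariant norm on $m\times n$ matrices.*

1. *If diagonal matrices admit an AdaGrad-type regret bound with constant $c$, then the price for all matrices is $O(c)$. The matrix price is dimension-free exactly when the diagonal price is.*
2. *Let $\mathsf H$ be the norm of the Cesàro averaging operator. The price is $\Omega(\sqrt{\mathsf H})$, and an explicit learner achieves $O(\sqrt{\mathsf H+\log\log(m+n)})$.*

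For $r\times r$ matrices this gives the following prices (Corollary 5.7).

| Update set | Price of adaptivity |
|---|---|
| Schatten-$p$ ball, $1\le p\le\infty$ | $\Theta\big(\sqrt{\min\{p/(p-1),\log r\}}\big)$ |
| Dual of the weak Schatten-2 ball | $\Theta(\sqrt{\log\log r})$ |
| Any unitarily invariant ball | $O(\sqrt{\log r})$ |

Through O2NC, we obtain $(\rho,\varepsilon)$-stationary points at the rate $\rho^{-1}\varepsilon^{-3}$ in each geometry, with the squared Gaussian width of the gradients as the problem-dependent factor (Theorem 6.1).

**Technical contributions.** The main tool is an online decomposition of the gradients into dyadic levels (Section 3). Level $\lambda$ has total variance $O(\lambda^2)$ in operator norm and has low rank. One decomposition has ranks that are small enough for all unitarily invariant norms at once.

Placing a matrix-exponential potential on each level smooths the dual norm and gives the explicit learner (Section 4). For the dimension-free transfer, we treat an unusually large singular value of one level as a rare event. A single vector martingale detects all these events, so the diagonal guarantee controls them (Section 5).

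### 1.2 Related work

**Matrix online learners.** Over the operator-norm ball, one-sided Shampoo (Xie et al., 2025; An et al., 2025) and Leon have regret of order $\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2}$. Foster et al. (2018) obtain matrix-variance bounds over the nuclear-norm ball. Our learner is a gradient-based prediction algorithm (Abernethy et al., 2014), as are those of Li and Tsuchiya and of Jiang et al. Its variance correction follows Steinhardt and Liang (2014), and the use of $e^x-1-x$ to remove the ambient dimension follows Minsker (2017).

**Regret and decoupling.** Foster et al. (2017) relate regret bounds of Rademacher type to martingale decoupling, and Lemma 5.2 adapts their minimax argument. UMD constants are of order $\max\{p,p/(p-1)\}$ for Schatten norms, and of order $\log r$ at both endpoints (Randrianantoanina, 2002). Huang and Sukochev (2026) study UMD for general symmetric operator spaces. Regret needs only the one-sided inequality of Garling (1990), which can hold when UMD fails. Cox and Veraar (2007, Problem 16) asked about one-sided decoupling for the nuclear norm. For dyadic martingales, we reduce that question to its diagonal version for every unitarily invariant norm.

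**Matrix decompositions.** The offline factorization in Lemma 3.2 is due to Cadilhac (2019) and Cadilhac and Ricard (2021). Removing eigenvectors at a threshold goes back to Cuculescu (1971) and is used in online PCA (Boutsidis et al., 2015). Differences between dyadic thresholds are standard in atomic decompositions of martingales (Herz, 1974). The estimate that we add to these tools is Lemma 3.3, which compares the number of online removals with the offline factorization.

## 2 Online learning setting and main result

**Notation.** Let $1\le m\le n$, $r:=m$ and $d:=m+n$. Fix a norm $\|\cdot\|$ on $\mathbb R^r$ that is invariant under permutations and sign changes, with $\|e_1\|=1$. Its dual norm $\|\cdot\|_\dagger$ is monotone in the absolute values of the coordinates and lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Applied to the singular values $\sigma_1\ge\sigma_2\ge\cdots$, the two norms remain dual on $\mathbb R^{m\times n}$. Up to scaling, every unitarily invariant norm arises this way.

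We write $\|X\|_{(k)}:=\sum_{i\le k}\sigma_i(X)$ and $\widehat G:=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. The upper right $m\times n$ block of a $d\times d$ matrix $M$ is $\pi(M)$. By Ky Fan dominance, a bound on all partial sums of a nonincreasing nonnegative vector implies the same bound on its norm. In particular,
$$\Big\|\sum_\lambda\pi(M^\lambda)\Big\|_\dagger\le\Big\|\Big(\sum_\lambda\sigma_i(M^\lambda)\Big)_{i\le r}\Big\|_\dagger. \tag{1}$$
We also use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, and the function $\varphi(x):=e^x-1-x\ge0$. The variables $g_t$ are independent standard Gaussians, and the $\zeta_t$ are independent uniform signs. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants only.

### 2.1 Regret and the price of adaptivity

In round $t$, the learner plays $X_t$ with $\|X_t\|\le1$ and then receives $G_t$ with $\|G_t\|_{\mathrm F}\le1$. The regret and the Gaussian complexity are
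$$\operatorname{Reg}_T:=\sum_{t=1}^T\langle G_t,X_t\rangle+\Big\|\sum_{t=1}^TG_t\Big\|_\dagger,\qquad \mathfrak G(G):=\mathbb E_g\Big\|\sum_{t=1}^Tg_tG_t\Big\|_\dagger .$$

To see why $\mathfrak G$ is the right benchmark, repeat each $G_t$ a total of $N$ times with random signs. Every learner has zero expected loss, so its expected regret is $(1+o(1))\sqrt N\,\mathfrak G(G)$ by the central limit theorem. For the operator-norm ball,
$$\mathfrak G(G)\le\operatorname{tr}\Big(\sum_tG_tG_t^\top\Big)^{1/2}\le\Big(r\sum_t\|G_t\|_{\mathrm F}^2\Big)^{1/2}.$$
The last two quantities are the ones that govern Leon and Muon, respectively.

**Definition 2.1.** The price $\mathsf C_{\rm mat}$ is the infimum of the numbers $c$ for which there is $c'<\infty$ such that, for every $T$, some learner guarantees $\operatorname{Reg}_T\le c\,\mathfrak G(G)+c'$ on all sequences. The price $\mathsf C_{\rm diag}$ is defined in the same way for actions and gradients in $\mathbb R^r$. The constant $\mathsf C_{\rm ada}$ is defined for $\mathbb R^r$ with $\mathfrak G(G)$ replaced by the AdaGrad benchmark $\|\operatorname{sq}(G)\|_\dagger$, where $\operatorname{sq}(G)_i:=(\sum_tG_{t,i}^2)^{1/2}$.

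### 2.2 Main result

Let $\mathsf H\ge1$ be the norm of the Cesàro operator $x\mapsto(k^{-1}\sum_{i\le k}x_i)_{k\le r}$ on $(\mathbb R^r,\|\cdot\|)$. Its adjoint is $(Ja)_i:=\sum_{j\ge i}a_j/j$, where vectors are padded with zeros. Sorting $|x|$ in decreasing order can only increase the averages and makes them nonincreasing. Hence
$$\mathsf H=\max\{\|Ja\|_\dagger:\ \|a\|_\dagger\le1,\ a_1\ge\dots\ge a_r\ge0\},\qquad (Ja)_i\le\sum_{s\ge0}a_{2^si}\ \text{ for such }a. \tag{2}$$
It follows that $\mathsf H\le1+\log_2r$.

**Theorem 2.2.** *For all $m,n$ and every unitarily invariant norm,*
$$\sqrt{\mathsf H}\ \lesssim\ \mathsf C_{\rm diag}\ \le\ \mathsf C_{\rm mat}\ \lesssim\ \mathsf C_{\rm ada}\ \lesssim\ \mathsf C_{\rm diag}^2,\qquad\quad \mathsf C_{\rm mat}\lesssim\sqrt{\mathsf H+\log\log(8d)} .$$

## 3 Online decomposition of the gradients

This section constructs the decomposition used in both upper bounds.

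### 3.1 Deletion procedure and guarantee

Fix a threshold $\lambda>0$. Let time $s$ run continuously over $[0,T]$, with $G(s):=\widehat G_t$ on $(t-1,t]$. The procedure maintains a surviving subspace, initially $\mathbb R^d$, with orthogonal projection $\Pi(s)$. It accumulates
$$V(s):=\int_0^sG\,\Pi\,G .$$
Whenever the largest eigenvalue of $\Pi V\Pi$ reaches $\lambda^2$, the corresponding eigenspace is deleted from the surviving subspace. Let $\nu_\lambda(t)$ be the number of dimensions deleted by time $t$, and let $G_t^\lambda:=\int_{t-1}^t\Pi\,\widehat G_t\,\Pi$.

For $\lambda\in2^{\mathbb Z}$, define
$$A_t^\lambda:=G_t^{2\lambda}-G_t^\lambda,\qquad k_\lambda(t):=2\nu_\lambda(t)+2\nu_{2\lambda}(t)\le4d.$$
Let $\mathcal S_\lambda(t)$ be the space of symmetric matrices whose compression to the intersection of the two surviving subspaces, at thresholds $\lambda$ and $2\lambda$, is zero. These objects depend only on $G_1,\dots,G_t$. Both $k_\lambda(t)$ and $\mathcal S_\lambda(t)$ are nondecreasing in $t$.

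**Theorem 3.1.** *For every sequence $G_1,\dots,G_T$, the following hold.*

*(i) $\widehat G_t=\sum_\lambda A_t^\lambda$, with $A^\lambda_t\in\mathcal S_\lambda(t)$ and $\|A_t^\lambda\|_{\rm op}\le2\|G_t\|_{\rm op}$.*

*(ii) Every matrix in $\mathcal S_\lambda(t)$ has rank at most $k_\lambda(t)$, and*
$$\sum_{s\le t}(A_s^\lambda)^2\preceq9\lambda^2I,\qquad\sum_{s\le t}\|A_s^\lambda\|_{\mathrm F}^2\le9\lambda^2k_\lambda(t).$$

*(iii) Let $\theta\ge\sqrt{\mathsf H}$ and $k_\lambda:=k_\lambda(T)$. Define $b,u\in\mathbb R^r$ by*
$$b_i:=\sum_{\lambda:\,k_\lambda\ge i}\lambda,\qquad u_i:=\sum_{\lambda:\,k_\lambda\ge i}\lambda\Big(\theta+\frac1\theta\log\frac{k_\lambda}i\Big). \tag{3}$$
*Then $\|b\|_\dagger\lesssim\mathfrak G(G)$ and $\|u\|_\dagger\lesssim\theta\,\mathfrak G(G)$.*

### 3.2 Proof of Theorem 3.1

Let $a_i:=\mathbb E\,\sigma_i(\sum_t\zeta_tG_t)$. Jensen's inequality gives
$$\|a\|_\dagger\le\mathbb E\Big\|\sum_t\zeta_tG_t\Big\|_\dagger\le\sqrt{\pi/2}\;\mathfrak G(G).$$

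We use the dual form of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991; Haagerup and Musat, 2007). It states that if the $U_t$ are symmetric with $\sum_tU_t^2\preceq I$, then there is a matrix-valued function $F(\zeta)$ with $\|F\|_{\rm op}\le\sqrt3$ and $\mathbb E[\zeta_tF]=U_t$ for all $t$.

**Lemma 3.2.** *There are $P\succeq0$ and symmetric $U_t$ such that $\sum_tU_t^2\preceq I$, $\widehat G_t=PU_t+U_tP$, and $\|P\|_{(k)}\le2\sqrt3\sum_{i\le k}a_i$ for all $k$.*

*Proof.* Maximize $\sum_t\langle\widehat G_t,U_t\rangle$ over symmetric $U_t$ subject to $\sum_tU_t^2\preceq I$. This convex problem is strictly feasible. It therefore has a multiplier $P\succeq0$ with $\widehat G_t=PU_t+U_tP$ and $(\sum_tU_t^2)P=P$. Then
$$P\preceq P+\sum_tU_tPU_t=\sum_tU_t\widehat G_t=\mathbb E\Big[F\sum_t\zeta_t\widehat G_t\Big].$$
Take Ky Fan norms and use $\|\widehat Z\|_{(k)}\le2\|Z\|_{(k)}$. ∎

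Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $P$. The next lemma shows that only eigenvalues above a fixed fraction of the threshold can cause deletions.

**Lemma 3.3.** *For every $\lambda>0$,*
$$\sum_t(G_t^\lambda)^2\preceq\lambda^2I,\qquad\nu_\lambda(T)\le384\sum_{i:\,p_i>\lambda/4}\log\big(1+p_i^2/\lambda^2\big).$$

*Proof.* By scaling, assume $\lambda=1$. Put $\nu:=\nu_1(T)$.

*Variance.* Let $\widetilde V:=\int_0^T(\Pi G\Pi)^2$. Suppose that $v$ is deleted at time $\tau$ and that $v'$ survives until just before $\tau$. Then $v^\top\widetilde Vv'=v^\top V(\tau)v'=v^\top v'$. So $\widetilde V$ is block diagonal. It is the identity on the deleted space, and it is the compression of $V(T)$ on the final surviving subspace. Thus $\widetilde V\preceq I$. The first claim follows from the operator convexity of the square.

*Removing the small eigenvalues.* Let $P_1$ be the part of $P$ with eigenvalues above $1/4$. Write $\widehat G_t=G_t'+G_t''$, where $G'_t:=P_1U_t+U_tP_1$. Since $\|P-P_1\|_{\rm op}\le1/4$, the triangle inequality gives $\sum_t(G_t'')^2\preceq I/4$.

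Let $E:=I-\Pi(T)$. Each $E\Pi(s)$ is a projection below $E$, so $\int\|E\Pi G''\Pi\|_{\mathrm F}^2\le\nu/4$. On the other hand, $\nu=\operatorname{tr}(E\widetilde V)=\int\|E\Pi G\Pi\|_{\mathrm F}^2$. The triangle inequality now gives
$$\nu\le4\int_0^T\|\Pi G'\Pi\|_{\mathrm F}^2. \tag{4}$$

*A determinant potential.* Let $V'(s):=\int_0^sG'\Pi G'$. A surviving unit vector $v$ satisfies $(v^\top V'v)^{1/2}\le(v^\top Vv)^{1/2}+1/2\le3/2$.

For $L\succ0$, let $L_\Pi^{-1}$ be the inverse of the compression of $L$ to the surviving subspace, extended by zero. Its quadratic form at $v$ is the maximum of $2v^\top z-z^\top Lz$ over surviving $z$. Hence it decreases when $L$ grows or the subspace shrinks. Set
$$X:=(I+V')_\Pi^{-1},\qquad Y:=(I+V'+P_1^2)_\Pi^{-1},\qquad R:=(I+P_1^2)^{-1}.$$
Then $\Pi/4\preceq X\preceq\Pi$, $0\preceq Y\preceq X$ and $Y\preceq R$.

Write $[K,L]:=\operatorname{tr}(KG'LG')$. This form is symmetric and bilinear, and it is nonnegative on positive semidefinite pairs. Consider $\Psi:=\log\det(I+P_1XP_1)\ge0$. It does not increase at a deletion. It equals the difference of the log-determinants of the compressions of $I+V'+P_1^2$ and $I+V'$, so between deletions $\dot\Psi=-[X-Y,\Pi]$. Therefore
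$$[\Pi,\Pi]\le16[X,X]=16\big([X-Y,X]+[Y,X-Y]+[Y,Y]\big)\le-32\dot\Psi+16[R,R].$$
The last term satisfies
$$\int_0^T[R,R]=\sum_t\|R^{1/2}G_t'R^{1/2}\|_{\mathrm F}^2\le4\sum_t\|R^{1/2}P_1U_t\|_{\mathrm F}^2\le4\operatorname{tr}(RP_1^2)\le4\Psi(0).$$
So the integral in (4) is at most $96\Psi(0)=96\log\det(I+P_1^2)$. ∎

*Proof of Theorem 3.1.* For large $\lambda$ nothing is deleted, and $G_t^\lambda=\widehat G_t$. Also $\|G_t^\lambda\|_{\rm op}\le\lambda$, so the sum over levels telescopes to $\widehat G_t$. The matrices $G_t^\lambda$ and $\widehat G_t$ have the same compression to the subspace surviving at time $t$, and $\|G^\lambda_t\|_{\rm op}\le\|G_t\|_{\rm op}$. This proves (i).

Let $E$ project onto the orthogonal complement of the intersection that defines $\mathcal S_\lambda(t)$. Its rank is at most $k_\lambda(t)/2$. Every $A\in\mathcal S_\lambda(t)$ equals $EA+(I-E)AE$. Hence $A$ has rank at most $k_\lambda(t)$, and $\|A\|_{\mathrm F}^2\le2\operatorname{tr}(EA^2)$. Lemma 3.3 and the triangle inequality give $\sum_s(A_s^\lambda)^2\preceq9\lambda^2I$, and (ii) follows.

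For (iii), define $b_i$ by (3) for all $i\ge1$. Fix $k$ and put $\bar p:=\|P\|_{(k)}/k$. If $\lambda>4\bar p$, only indices $i\le k$ can have $p_i>\lambda/4$. Lemmas 3.2 and 3.3 then give
$$\sum_{i\le k}b_i=\sum_\lambda\lambda\min\{k,k_\lambda\}\lesssim k\bar p+\sum_{i\le k}\sum_{\lambda<4p_i}\lambda\log\Big(1+\frac{p_i^2}{\lambda^2}\Big)\lesssim\|P\|_{(k)}\lesssim\sum_{i\le k}a_i .$$
Thus $\|b\|_\dagger\lesssim\|a\|_\dagger$.

Next, $\sum_{i\le k}(Jb)_i=\sum_jb_j\min\{1,k/j\}$, and these weights are nonincreasing in $j$. By summation by parts, the partial sums of $Jb$ are at most a constant times those of $Ja$. Finally, $u_i\le\theta b_i+(Jb)_i/\theta$. Hence $\|u\|_\dagger\lesssim(\theta+\mathsf H/\theta)\|a\|_\dagger\le2\theta\|a\|_\dagger$. ∎

## 4 Regret of a learner with a smoothed spectral potential

Let $\ell:=\log(8d)$ and $\theta:=\sqrt{\mathsf H+\log\ell}$, so that $\sqrt2\le\theta\le d$.

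**Algorithm 1.** The learner runs in epochs. The first budget $B$ is the least power of two with $B\ge16d^2$, and the budget doubles after each epoch. Each epoch restarts the time index and the decomposition.

1. **Levels.** Let $\lambda_0$ be the power of two in $(B/(8d),B/(4d)]$, and let $\Lambda:=\{\lambda_0,2\lambda_0,\dots,B\}$. Merge all lower levels into $\lambda_0$: redefine $A_t^{\lambda_0}:=G_t^{2\lambda_0}$ and $k_{\lambda_0}:=d$, and let $\mathcal S_{\lambda_0}$ contain all symmetric matrices. Theorem 3.1(ii) still holds for this level.
2. **Statistics.** Call a round *regular* if it causes no deletion at the thresholds $2\lambda_0,\dots,2B$. Put $\eta_\lambda:=\theta/(3\lambda)$. Let $S_t:=\sum_sG_s$ and $V_t^\lambda:=\eta_\lambda^2\sum_s(A_s^\lambda)^2$, both summed over the regular rounds $s\le t$.
3. **Potential.** With $\gamma:=B/(\theta\ell^2)$, define
$$\Phi_t(S):=\min_{M^\lambda\in\mathcal S_\lambda(t)}\Big\{\Big\|S-\sum_{\lambda\in\Lambda}\pi(M^\lambda)\Big\|_\dagger+\gamma\sum_{\lambda\in\Lambda}\sum_{\pm}\frac{\operatorname{tr}\varphi(\pm\eta_\lambda M^\lambda-V_t^\lambda)}{1+k_\lambda(t)}\Big\}. \tag{5}$$
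4. **Action.** Play $X_{t+1}\in-\partial\Phi_t(S_t)$.
5. **End of the epoch.** After each round, compute $b$ and $u$ from (3), using the current ranks and the levels in $\Lambda$. End the epoch if $\|u\|_\dagger\ge\theta B$.

Each round solves one convex problem in $O(\log d)$ matrices. Its objective is coercive, so the minimum exists. The potential is convex and $1$-Lipschitz in $\|\cdot\|_\dagger$, so the actions are feasible.

**Theorem 4.1.** *For every $T$ and every sequence with $\|G_t\|_{\mathrm F}\le1$, Algorithm 1 satisfies*
$$\operatorname{Reg}_T\lesssim\sqrt{\mathsf H+\log\log(8d)}\;\big(\mathfrak G(G)+d^2\big).$$

*Proof.* We first show that an epoch with budget $B$ has regret $O(\theta B)$.

*Irregular rounds.* There are at most $d|\Lambda|$ irregular rounds, and the round that ends the epoch is one of them. Each adds at most $2\|G_t\|_\dagger\le2\sqrt r$ to the regret, for a total of $O(d^2)=O(B)$. Such a round leaves $S_t$ and $V_t^\lambda$ unchanged and can only enlarge $\mathcal S_\lambda$ and $k_\lambda$. So it does not increase $\Phi_t(S_t)$.

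*Stability term.* Let $t$ be regular. No deletion has occurred at threshold $2B$, since that would give $u_1\ge\theta B$ and end the epoch. Thus $\sum_{\lambda\in\Lambda}A_t^\lambda=\widehat G_t$. Moreover, $A_t^\lambda\in\mathcal S_\lambda(t-1)$ and $\|\eta_\lambda A_t^\lambda\|_{\rm op}\le16d\theta/(3B)\le1/2$.

For $\|A\|_{\rm op}\le1/2$, Golden–Thompson and the inequality $e^{x-x^2}\le1+x$ on $[-1/2,1/2]$ give
$$\operatorname{tr}\varphi(X+A-A^2)\le\operatorname{tr}\varphi(X)+\operatorname{tr}\big(\varphi'(X)A\big)+\|A\|_{\mathrm F}^2. \tag{6}$$
Let $(M^\lambda)$ attain $\Phi_{t-1}(S_{t-1})$. By optimality, the derivative of the second term of (5) with respect to $M^\lambda$, in any direction $A\in\mathcal S_\lambda(t-1)$, equals $-\langle X_t,\pi(A)\rangle$. Use $(M^\lambda+A_t^\lambda)$ as a candidate for $\Phi_t(S_t)$. The first term of (5) is unchanged, so (6) yields
$$\Phi_t(S_t)\le\Phi_{t-1}(S_{t-1})-\langle X_t,G_t\rangle+2\gamma\sum_{\lambda\in\Lambda}\frac{\eta_\lambda^2\|A_t^\lambda\|_{\mathrm F}^2}{1+k_\lambda(t)}.$$

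Fix $\lambda$ and let $F_t:=\sum_{s\le t}\|A_s^\lambda\|_{\mathrm F}^2/(9\lambda^2)\le k_\lambda(t)$. The fractions above sum over $t$ to at most
$$\theta^2\sum_t\frac{F_t-F_{t-1}}{1+F_t}\le\theta^2\log(1+4d).$$
Since $|\Lambda|\lesssim\ell$ and $\Phi_0(0)=0$, we obtain
$$\sum_{s\le t\text{ regular}}\langle X_s,G_s\rangle+\Phi_t(S_t)\lesssim\gamma\theta^2\ell^2=\theta B. \tag{7}$$

*Penalty term.* Suppose that the epoch has not ended at time $t$. Then $\|u\|_\dagger<\theta B$ and $\|b\|_\dagger<B$. Take any feasible $(M^\lambda)$ in (5), and write the second term as $\gamma y$.

Let $i\le k_\lambda$ and $x:=\eta_\lambda\sigma_i(M^\lambda)-\theta^2$. If $x\ge2$, then because $V_t^\lambda\preceq\theta^2I$, the two matrices $\pm\eta_\lambda M^\lambda-V_t^\lambda$ together have at least $i$ eigenvalues that are at least $x$. Hence $ie^x/2\le i\varphi(x)\le2k_\lambda y$. In all cases,
$$\sigma_i(M^\lambda)\le\frac{3\lambda}\theta\Big(\theta^2+2+\log\frac{k_\lambda}i+\log(1+y)\Big)\mathbf 1\{i\le k_\lambda\}.$$
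By (1) and the inequality $\log(1+y)\le\log(3\ell^2)+y/(3\ell^2)$,
$$\Big\|\sum_\lambda\pi(M^\lambda)\Big\|_\dagger\le6\theta B+\frac{3B}\theta\log(1+y)\le O(\theta B)+\gamma y .$$
Therefore $\Phi_t(S)\ge\|S\|_\dagger-O(\theta B)$. Together with (7) and the cost of the irregular rounds, this bounds the regret of the epoch by $O(\theta B)$.

*Summing the epochs.* Level $\lambda_0$ contributes at most $2\theta d\lambda_0\le\theta B/2$ to $\|u\|_1$. If an epoch ends, the other levels therefore contribute at least $\theta B/2$ to $\|u\|_\dagger$. Passing to a subsequence does not increase $\mathfrak G$, so Theorem 3.1(iii) gives $B\lesssim\mathfrak G(G)$. The budgets thus sum to $O(\mathfrak G(G)+d^2)$. Regret is subadditive over epochs, which completes the proof. ∎

## 5 Dimension-free transfer from vectors to matrices

This section proves the first chain of inequalities in Theorem 2.2.

### 5.1 From regret to dyadic martingales

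Each benchmark in Definition 2.1 is a function $w(\Sigma)$ of $\Sigma:=\sum_t\Sigma_t$, where $\Sigma_t:=\operatorname{vec}(G_t)\operatorname{vec}(G_t)^\top$. In each case $w$ is continuous, monotone and subadditive, with $w(c^2\Sigma)=c\,w(\Sigma)$ for $c\ge0$ and $w(I)\le d^{3/2}$.

**Lemma 5.1.** *Let $(G_t)$ be adapted with $\|G_t\|_{\mathrm F}\le1$, and let $\bar\Sigma:=\sum_t\mathbb E_{t-1}\Sigma_t$. Then*
$$\mathbb Ew(\Sigma)\le\sqrt2\,\mathbb Ew(\bar\Sigma)+O(d^2),\qquad\mathbb Ew(\bar\Sigma)\le\sqrt2\,\mathbb Ew(\Sigma)+O(d^2).$$

*Proof.* For the first claim take $Y_t:=\Sigma_t-2\mathbb E_{t-1}\Sigma_t$. For the second take $Y_t:=(\mathbb E_{t-1}\Sigma_t-2\Sigma_t)/4$. In both cases $Y_t\preceq I$, and $\Sigma_t^2\preceq\Sigma_t$ gives $\mathbb E_{t-1}[Y_t+Y_t^2]\preceq0$. Hence $\mathbb E_{t-1}e^{Y_t}\preceq I$.

Golden–Thompson gives $\mathbb E\operatorname{tr}\exp(\sum_tY_t)\le mn$, so $\mathbb E\lambda_{\max}(\sum_tY_t)_+\le\log(1+mn)$. The properties of $w$ finish the proof. ∎

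A *tree* is a finite sequence in which $G_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. For the three problems of Definition 2.1, let $\mathsf D_{\rm mat},\mathsf D_{\rm diag},\mathsf D_{\rm ada}\ge1$ be the best constants in
$$\mathbb E\Big\|\sum_t\zeta_tG_t\Big\|_\dagger\le\mathsf D\;\mathbb Ew(\Sigma)\qquad\text{for all trees.}$$

**Lemma 5.2.** *In each of the three problems, $\mathsf D/\sqrt2\le\mathsf C\le5\mathsf D$. The upper bound is achieved with additive term $O(\mathsf Dd^2)$.*

*Proof.* For the lower bound, scale a tree into the Frobenius unit ball. Replace round $t$ by an odd number $N$ of rounds with gradients $\zeta_{t,j}G_t$, and follow the tree along $\zeta_t:=\operatorname{sign}\sum_j\zeta_{t,j}$. Every learner has zero expected loss. The variables $|\sum_j\zeta_{t,j}|$ are independent of the $\zeta_t$ and have mean at least $\sqrt{N/2}$. By Jensen's inequality, a regret bound $cw+c'$ implies
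$$\sqrt{N/2}\;\mathbb E\Big\|\sum_t\zeta_tG_t\Big\|_\dagger\le c\sqrt N\,\mathbb Ew(\Sigma)+c'.$$
Now let $N\to\infty$.

For the upper bound, consider the game with payoff $\operatorname{Reg}_T-5\mathsf Dw(\Sigma)$. Apply the minimax theorem in each round, working backward. The value of the game is the supremum, over finitely valued gradient processes, of
$$\mathbb E\Big[\Big\|\sum_tG_t\Big\|_\dagger-\sum_t\|\mathbb E_{t-1}G_t\|_\dagger-5\mathsf Dw(\Sigma)\Big]\le\mathbb E\Big\|\sum_t(G_t-\mathbb E_{t-1}G_t)\Big\|_\dagger-5\mathsf D\,\mathbb Ew(\Sigma).$$

Generate the process as follows. In round $t$, use a fresh random seed to draw two independent samples from the conditional law of $G_t$. Let $\zeta_t$ decide which is $G_t$, and call the other $G_t'$. Given all the seeds, $G_t-G_t'$ is $\zeta_t$ times the $t$-th element of a tree. Jensen's inequality and Lemma 5.1, applied to both sequences, give
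$$\mathbb E\Big\|\sum_t(G_t-\mathbb E_{t-1}G_t)\Big\|_\dagger\le\mathsf D\,\mathbb Ew(2\Sigma+2\Sigma')\le3\sqrt2\,\mathsf D\,\mathbb Ew(\Sigma)+O(\mathsf Dd^2).$$
So the value of the game is $O(\mathsf Dd^2)$. ∎

### 5.2 Consequences of a diagonal guarantee

**Lemma 5.3.** *For $L\ge1$ and any $2^L$ vectors $v_\omega\in\mathbb R^r$ with disjoint supports,*
$$2^{-L}\sum_\omega\|v_\omega\|_\dagger\le\frac{6\mathsf D_{\rm diag}}{\sqrt L}\Big\|\sum_\omega v_\omega\Big\|_\dagger. \tag{8}$$
*Moreover, $\sqrt{\mathsf H}\lesssim\mathsf D_{\rm diag}\lesssim\mathsf D_{\rm ada}\lesssim\mathsf D_{\rm diag}^2$.*

*Proof.* We use a binary tree, as Garling (1990) does for $c_0$. Index the vectors by $\omega\in\{\pm1\}^L$, and set $G_t:=\sum_{\omega:\,\omega_{<t}=\zeta_{<t}}\omega_tv_\omega$. In $\sum_t\zeta_tG_t$, the coefficient of $v_\zeta$ is $L$. In $\sum_tg_tG_t$, every coefficient has absolute value at most $3\max_s|\sum_{t\le s}g_t\zeta_t|$. By Doob's inequality this has mean at most $6\sqrt L$, which proves (8).

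Now fix $L:=\lceil144\,\mathsf D_{\rm diag}^2\rceil$, so that the factor in (8) is at most $1/2$. Grouping and iterating give the following statement:

$(\ast)$ *The average norm of $2^{jL}$ disjointly supported vectors is at most $2^{-j}$ times the norm of their sum.*

Let $a\ge0$ be nonincreasing. Each residue class of $a$ modulo $2^{jL}$ dominates $(a_{2^{jL}i})_i$ after rearrangement. By $(\ast)$, the latter vector has norm at most $2^{-j}\|a\|_\dagger$. Then (2) gives $\mathsf H\le2L$.

Jensen's inequality gives $\mathfrak G(G)\ge\sqrt{2/\pi}\,\|\operatorname{sq}(G)\|_\dagger$, so $\mathsf D_{\rm diag}\lesssim\mathsf D_{\rm ada}$.

For the last inequality, let $\mathcal B$ be a random set that contains each coordinate with probability at most $2^{-jL-1}$. Take $2^{jL}$ independent copies of $\mathcal B$, and remove from each copy the coordinates that lie in another. Given one copy, each of its coordinates remains with probability at least $1/2$. Jensen's inequality and $(\ast)$ give $\mathbb E\|v\mathbf 1_{\mathcal B}\|_\dagger\le2^{1-j}\|v\|_\dagger$ for every $v$.

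Apply this with $v=\operatorname{sq}(G)$ and $\mathcal B_j:=\{i:|\sum_tg_tG_{t,i}|>2j\sqrt L\,v_i\}$ for $j\ge1$. Each coordinate lies in $\mathcal B_j$ with probability at most $e^{-2jL}\le2^{-jL-1}$. Therefore
$$\mathfrak G(G)\le2\sqrt L\Big(\|v\|_\dagger+\sum_{j\ge1}\mathbb E\|v\mathbf 1_{\mathcal B_j}\|_\dagger\Big)\le6\sqrt L\,\|v\|_\dagger ,$$
and $\mathsf D_{\rm ada}\le6\sqrt L\,\mathsf D_{\rm diag}$. ∎

### 5.3 The transfer inequality

**Theorem 5.4.** $\mathsf D_{\rm mat}\lesssim\sqrt{\mathsf H}+\mathsf D_{\rm ada}$.

Fix a matrix tree and apply Theorem 3.1 along each path. Then $A_t^\lambda$ and $k_\lambda(t)$ are functions of $\zeta_{<t}$, and
$$\sum_t\zeta_tG_t=\sum_\lambda\pi(M^\lambda),\qquad M^\lambda:=\sum_t\zeta_tA_t^\lambda .$$

A *trial* is a pair $\alpha=(\lambda,l)$, where $l\in\{1,2,4,\dots\}$ and $l\le r$. Its starting time is $\tau_\alpha:=\min\{t:k_\lambda(t)\ge l/2\}$, which may be infinite. Its vector $v_\alpha\in\mathbb R^r$ equals $\lambda$ on the coordinates $l\le i<2l$ and zero elsewhere.

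**Lemma 5.5.** *For each trial there is a random variable $\xi_\alpha\ge0$ with the following properties. It vanishes if $\tau_\alpha=\infty$. If $\tau_\alpha\le T$, then $\mathbb P(\xi_\alpha\ge x\mid\zeta_{<\tau_\alpha})\le e^{-x}$ for all $x>0$. For $l\le i<2l$,*
$$\sigma_i(M^\lambda)\lesssim\lambda\Big(1+\sqrt{\log(k_\lambda/i)}+\sqrt{\xi_\alpha}\Big)\mathbf 1\{i\le k_\lambda\}.$$

*Proof.* Put $A_t:=A_t^\lambda/(3\lambda)$ and $M:=M^\lambda/(3\lambda)$. Condition on the signs before $\tau_\alpha\le T$, and fix an integer $j\ge0$. Let $M':=\sum\zeta_tA_t$ and $V':=\sum A_t^2$, both summed over the rounds $t\ge\tau_\alpha$ with $k_\lambda(t)\le2^jl$. This set of rounds is predictable. By Theorem 3.1(ii), $V'\preceq I$ and $\operatorname{tr}V'\le2^jl$.

For $z\ge2$, let $X:=zM'-z^2V'/2$. Golden–Thompson and $\cosh y\le e^{y^2/2}$ give $\mathbb E\operatorname{tr}e^X\le d$. Hence
$$\mathbb E\operatorname{tr}\varphi(X)\le-\mathbb E\operatorname{tr}X\le2^jl\,z^2/2.$$
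Each eigenvalue of $M'$ that is at least $z$ gives an eigenvalue of $X$ that is at least $z^2/2$. Also $\varphi(y)\ge ye^{y/2}/2$ for $y\ge2$. Applying the same argument to $-M'$, the expected number of singular values of $M'$ that are at least $z$ is at most $4\cdot2^jl\,e^{-z^2/4}$.

If $k_\lambda\le2^jl$, then $M-M'$ is the sum over the rounds before $\tau_\alpha$, so its rank is below $l/2$. Markov's inequality gives
$$\mathbb P\big(\sigma_l(M)\ge z,\ k_\lambda\le2^jl\big)\le8\cdot2^je^{-z^2/4}.$$
Let $j_*$ be the least $j\ge0$ with $k_\lambda\le2^jl$, and set $\xi_\alpha:=(\sigma_l(M)^2/8-j_*-2)_+$. A union bound over $j$, with $z^2=8(j+2+x)$, gives the tail estimate. The remaining claims follow from $\operatorname{rank}M\le k_\lambda$, from $\sigma_i(M)\le\sigma_l(M)$, and from $j_*\le2+\log_2(k_\lambda/i)$ when $i\le k_\lambda$. ∎

The variables $\xi_\alpha$ may depend on each other arbitrarily, and a union bound over trials would bring back the dimension. The next lemma uses the diagonal inequality instead.

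**Lemma 5.6.** *Let $v^{(0)}:=\sum_\alpha v_\alpha\mathbf 1\{\tau_\alpha\le T\}$. Then*
$$\mathbb E\Big\|\sum_\alpha\sqrt{\xi_\alpha}\,v_\alpha\Big\|_\dagger\lesssim\mathsf D_{\rm ada}\,\mathbb E\|v^{(0)}\|_\dagger.$$

*Proof.* Let $K:=256\,\mathsf D_{\rm ada}^2$. We have
$$\sqrt{\xi_\alpha}\le\sqrt{2K}\Big(\mathbf 1\{\tau_\alpha\le T\}+\sum_{N\ge1}\mathbf 1\{\xi_\alpha\ge2NK\}\Big).$$
It therefore suffices to prove, for each $N\ge1$, that
$$\mathbb E\Big\|\sum_\alpha v_\alpha\mathbf 1\{\xi_\alpha\ge2NK\}\Big\|_\dagger\le2^{-N}\,\mathbb E\|v^{(0)}\|_\dagger. \tag{9}$$

*Stages.* Fix $N$. For a trial $\alpha$, let $Z_t:=\mathbb P(\xi_\alpha\ge2NK\mid\zeta_{\le t})$. This is a nonnegative dyadic martingale, so $Z_t=Z_{t-1}(1+\zeta_t\delta_t)$ for predictable $\delta_t\in[-1,1]$.

Divide the rounds from $\tau_\alpha$ onward into consecutive stages. A stage is completed once the product of its factors $1+\zeta_t\delta_t$ reaches $e^K$. That product is then at most $2e^K\le e^{2K}$. On the event $\{\xi_\alpha\ge2NK\}$, the martingale grows from at most $e^{-2NK}$ to $1$, so at least $N$ stages are completed.

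Let $v^{(j)}$ be the sum of $v_\alpha$ over the trials that complete stage $j$. We show that $\mathbb E\|v^{(j)}\|_\dagger\le\frac12\mathbb E\|v^{(j-1)}\|_\dagger$, which implies (9).

*Detecting one stage.* Within stage $j$ of trial $\alpha$, define
$$Q_t:=4K+\sum_{s\le t}\delta_s^2,\qquad f_t:=\sum_{s\le t}\zeta_s\delta_s/Q_s,$$
where the sums run over the rounds of the stage. On every path, $\sum_s\delta_s^2/Q_s^2\le1/(4K)$.

Suppose that the stage is completed at time $t$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$, summation by parts gives
$$Q_t/4\le\sum_{s\le t}\zeta_s\delta_s=\sum_{s\le t}Q_s(f_s-f_{s-1})\le2Q_t\max_{s\le t}|f_s|.$$
So $|f_s|\ge1/8$ for some $s$. Stop $f$ when this first happens or the stage ends, and call its final value $f_\alpha$.

*Combining the trials.* For fixed signs $\omega_\alpha$, the vector $F:=\sum_\alpha\omega_\alpha f_\alpha v_\alpha$ has the form $\sum_t\zeta_ty_t$ for a vector tree $y$. Minkowski's inequality gives $\operatorname{sq}(y)\le v^{(j-1)}/(2\sqrt K)$ coordinatewise. By the definition of $\mathsf D_{\rm ada}$,
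$$\mathbb E\|F\|_\dagger\le\tfrac1{32}\,\mathbb E\|v^{(j-1)}\|_\dagger .$$
Now average over independent uniform signs $\omega_\alpha$. In each coordinate $i$, the nonzero values $v_{\alpha,i}$ are distinct powers of two, so any sum of them is at most twice its largest term. Thus
$$\mathbb E_\omega|F_i|\ge\max_\alpha|f_\alpha|\,v_{\alpha,i}\ge v_i^{(j)}/16.$$
Jensen's inequality gives $\mathbb E_\omega\|F\|_\dagger\ge\|v^{(j)}\|_\dagger/16$, and the claim follows. ∎

*Proof of Theorem 5.4.* Take $\theta=\sqrt{\mathsf H}$ in (3). By (1), Lemma 5.5 and the inequality $1+\sqrt x\le2(\theta+x/\theta)$,
$$\Big\|\sum_t\zeta_tG_t\Big\|_\dagger\lesssim\|u\|_\dagger+\Big\|\sum_\alpha\sqrt{\xi_\alpha}\,v_\alpha\Big\|_\dagger .$$
If trial $(\lambda,l)$ starts and $i<2l$, then $k_\lambda>i/4$. Hence $v_i^{(0)}\le b_{\lceil i/4\rceil}$, and $\|v^{(0)}\|_\dagger\le4\|b\|_\dagger$. Take expectations and apply Lemma 5.6 and Theorem 3.1(iii). ∎

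*Proof of Theorem 2.2.* Theorem 4.1 gives the second statement. Taking the diagonal does not increase a unitarily invariant norm, so a matrix learner yields a vector learner and $\mathsf C_{\rm diag}\le\mathsf C_{\rm mat}$. The other inequalities follow from Lemmas 5.2 and 5.3 and Theorem 5.4. ∎

The proof of Theorem 3.1 bounds $b$ and $u$ through the Rademacher average of the gradients. Theorem 5.4 therefore also holds with that average in place of $\mathfrak G$. So Garling's one-sided inequality for dyadic martingales passes from any symmetric norm to its matrix version, with constants independent of the dimension.

### 5.4 Examples

**Corollary 5.7.** *(a) For the Schatten-$p$ ball, with $1/p+1/q=1$, we have $\mathsf C_{\rm mat}=\Theta(\sqrt{\min\{q,\log(2r)\}})$.*

*(b) Let $m=n\ge16$ and $\|X\|_\dagger=\max_k\|X\|_{(k)}/\sqrt k$. Then $\mathsf H=O(1)$ and $\mathsf C_{\rm mat}=\Theta(\sqrt{\log\log r})$.*

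*Proof.* (a) For $r\ge2$, the lower bound is (8) applied to $2^L$ coordinate vectors, with $L=\lfloor\min\{q,\log_2r\}\rfloor$. For $r=1$ it is $\mathsf D_{\rm mat}\ge1$.

For the upper bound, equivalence of norms lets us assume $q\le\log_2(2r)$. For a scalar dyadic martingale and $q\ge1$, the $L^q$ norm is at most $O(\sqrt q)$ times that of its square function (Davis, 1970; Hitczenko, 1990). Summing $q$-th powers over the coordinates shows that a vector tree with $\|\operatorname{sq}(G)\|_q\le2^j$ on every path has $\mathbb E\|\sum_t\zeta_tG_t\|_q\lesssim\sqrt q\,2^j$. Split a general tree into the predictable phases where $2^{j-1}<\|\operatorname{sq}(G_1,\dots,G_t)\|_q\le2^j$, and apply this bound conditionally to each phase that occurs. The geometric sum gives $\mathsf D_{\rm ada}\lesssim\sqrt q$.

(b) A nonincreasing $a\ge0$ with $\|a\|_\dagger\le1$ satisfies $a_i\le i^{-1/2}$, so (2) gives $\mathsf H=O(1)$. Theorem 2.2 then gives the upper bound. For the lower bound, consider the vectors $l^{-1/2}\mathbf 1_{[l,2l)}$, where $l$ is a power of two and $2l-1\le r$. They have disjoint supports and norm one, and their sum has norm at most $2\sqrt2$. There are $\Theta(\log r)$ of them, so (8) gives $\mathsf D_{\rm diag}\gtrsim\sqrt{\log\log r}$. ∎

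Part (b) shows that the doubly logarithmic term in Theorem 2.2 is necessary.

## 6 Nonsmooth nonconvex objectives

Let $\mathcal L$ be differentiable, with $\Delta_{\mathcal L}:=\mathcal L(W_0)-\inf\mathcal L<\infty$. At a query point $W$, the oracle uses fresh randomness and returns $G$ with $\mathbb E[G\mid W]=\nabla\mathcal L(W)$. We assume that these gradients are bounded and rescale them so that $\|G\|_{\mathrm F}\le1$.

Extending the criterion of Jiang et al. (2026) to our norm, let $\|\nabla\mathcal L(W)\|_\dagger^{[\rho]}$ be the infimum of $\|\mathbb E\nabla\mathcal L(Y)\|_\dagger$ over finitely supported $Y$ with $\mathbb EY=W$ and $\mathbb E\|Y-W\|\le\rho$.

The *Gaussian width* $\kappa$ of the oracle is the supremum of $\mathbb E\|Z\|_\dagger$ over centered Gaussian matrices $Z$ whose covariance is a convex combination of the matrices $\mathbb E[\operatorname{vec}(G)\operatorname{vec}(G)^\top\mid W]$.

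**Theorem 6.1.** *Let $\rho>0$ and $0<\varepsilon\le1$. Suppose that a learner has regret at most $c(\mathfrak G(G)+d^2)$, with $c\ge1$. Then O2NC with this learner returns $\bar W$ with $\mathbb E\|\nabla\mathcal L(\bar W)\|_\dagger^{[\rho]}\le\varepsilon$, using*
$$O\Big(\Big(1+\frac{\Delta_{\mathcal L}}{\rho\varepsilon}\Big)\Big(\frac{c^2\kappa^2}{\varepsilon^2}+\frac{c\,d^2}\varepsilon\Big)\Big)$$
*stochastic gradients. Algorithm 1 gives $c^2\lesssim\mathsf H+\log\log(8d)$, and Lemma 5.2 gives $c\lesssim\mathsf C_{\rm mat}$.*

*Proof.* Run $R$ blocks of $N$ rounds, restarting the learner in each block. Set $W_t:=W_{t-1}+(\rho/N)X_t$, and query $G_t$ at a uniform point $\widetilde W_t$ of the segment $[W_{t-1},W_t]$. Return the mean $\bar W$ of the query points in a uniformly random block. These points are within $\rho$ of $\bar W$. So it suffices to bound the expected norm of their average gradient.

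By Lemma 5.1, the expected regret of a block is at most $\mathcal E:=c\,(\sqrt{2N}\kappa+O(d^2))$. The fundamental theorem of calculus gives $(\rho/N)\sum_t\mathbb E\langle G_t,X_t\rangle\ge-\Delta_{\mathcal L}$. Hence, for the random block,
$$\mathbb E\Big\|\frac1N\sum_tG_t\Big\|_\dagger\le\frac{\Delta_{\mathcal L}}{\rho R}+\frac{\mathcal E}N.$$

To bound the noise, run a second copy of the learner on $(G_t-\nabla\mathcal L(\widetilde W_t))/2$. These gradients have Frobenius norm at most one, conditional mean zero, and no larger conditional second moments. The copy has zero expected loss, so $\mathbb E\|\sum_t(G_t-\nabla\mathcal L(\widetilde W_t))\|_\dagger\le2\mathcal E$ in each block.

The criterion is therefore at most $\Delta_{\mathcal L}/(\rho R)+3\mathcal E/N$ in expectation. Choose $R$ and $N$ so that each term is at most $\varepsilon/2$. ∎

In Muon's geometry, $\mathsf C_{\rm mat}=O(1)$. There, $\kappa\le\sqrt r\,\Gamma$ when $\mathbb E[\|G\|_{\mathrm F}^2\mid W]\le\Gamma^2$, and $\kappa\le\operatorname{tr}Q$ when $\mathbb E[GG^\top\mid W]\preceq Q^2$ with $Q\succeq0$. Up to constants, the leading term is thus at most those of Li and Tsuchiya (2026) and Jiang et al. (2026).

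It can be smaller than both by a factor of order $r$. For example, let $m=n$ and $G=(e_1x^\top+ye_1^\top)/2$, with $x$ and $y$ independent uniform unit vectors. Then $\kappa\le\sqrt2$, while $\sqrt r\,\Gamma$ and $\operatorname{tr}Q$ are both $\Omega(\sqrt r)$.

## 7 Conclusion

In every spectral geometry, an AdaGrad-type guarantee on the diagonal yields, up to a universal constant, a guarantee in terms of the Gaussian complexity for all matrices. The price of adaptivity is governed by the Cesàro operator, up to a necessary doubly logarithmic term.

Three questions remain. First, we do not know whether $\mathsf C_{\rm mat}\lesssim\mathsf C_{\rm diag}^2$ can be improved to a linear bound. Second, the learner that achieves the dimension-free transfer comes from a minimax argument, and we give no efficient implementation of it. Third, Algorithm 1 is explicit, but it solves a convex problem in each round and has an additive term that grows like $d^2$. It would be useful to match its guarantee at the cost of a few Newton–Schulz steps.

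## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- K. An et al. ASGO: Adaptive structured gradient optimization. 2025.
- C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. *SODA*, 2015.
- L. Cadilhac. Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces. *Adv. Math.*, 2019.
- L. Cadilhac, É. Ricard. Sums of free variables in fully symmetric spaces. *Proc. London Math. Soc.*, 2021.
- S. Cox, M. Veraar. Some remarks on tangent martingale difference sequences in $L^1$-spaces. *Electron. Commun. Probab.*, 2007.
- I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.
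- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- D. Foster, A. Rakhlin, K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.
- D. Foster, A. Rakhlin, K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.
- D. J. H. Garling. Random martingale transform inequalities. *Probability in Banach Spaces 6*, 1990.
- U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.
- C. Herz. $H_p$-spaces of martingales, $0<p\le1$. *Z. Wahrsch. Verw. Gebiete*, 1974.
- P. Hitczenko. Upper bounds for the $L_p$-norms of martingales. *Probab. Theory Related Fields*, 1990.
- J. Huang, F. Sukochev. The UMD property of symmetric operator spaces. arXiv:2609.14282, 2026.
- R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. *COLT*, 2026.
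- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- M. Li, T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
- F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
- T. Massena, C. Friedrich, M. Serrurier. From SGD to Muon: Adaptive optimization via Schatten-$p$ norms. arXiv:2605.19781, 2026.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- N. Randrianantoanina. Non-commutative martingale transforms. *J. Funct. Anal.*, 2002.
- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.
- S. Xie et al. Structured preconditioners in adaptive optimization: A unified analysis. *ICML*, 2025.
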